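\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}

\title{On the existence of cone eigenvalues of higher-order tensors:\\
a proof by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Ling,
He and Qi that the \emph{tensor generalized eigenvalue complementarity problem}
(TGEiCP) is solvable. First, we replace the complementarity relation between two
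numbers $a$ and $b$ by the equation $b=(1-a)^N$, with $N$ large and odd. The
resulting system has a real solution, because commuting operators on a real
space of odd dimension have a common eigenvector. Then, one scalar inequality
and compactness give the theorem for every order, for nonsymmetric tensors, and
for every cone with a compact convex basis. No fixed point or minimax theorem,
triangulation, derivative or integral is used. Finally, we compare the argument
with the earlier proofs.
\end{abstract}

\section{Introduction}\label{Intro}

Existence theorems for complementarity problems are usually drawn from topology,
unless the data are symmetric or monotone; see \cite{FP03}. A typical case is
the \emph{eigenvalue complementarity problem} (EiCP), which asks, for two real
square matrices $A$ and $B$, for a real $\lambda$ and a vector $x\neq0$ with
$0\le x\perp(\lambda B-A)x\ge0$. Symmetric instances can be solved by maximizing
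a Rayleigh quotient \cite{QJH04}, while general instances are treated through a
variational inequality on the simplex \cite{JSR07}.

The same question can be posed for tensors. For a real $m$-th order
$n$-dimensional tensor $\A=(a_{i_1\cdots i_m})$ and $x\in\R^n$, write
\[
(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=\langle x,\A x^{m-1}\rangle .
\]
Given two such tensors $\A,\B$ and a closed convex cone $K\subset\R^n$, the
\emph{tensor generalized eigenvalue complementarity problem} (TGEiCP) asks for
$\lambda\in\R$ and $x\neq0$ such that
\begin{equation}\label{TGEiCP}
x\in K,\qquad \lambda\B x^{m-1}-\A x^{m-1}\in K^*,\qquad
\langle x,\lambda\B x^{m-1}-\A x^{m-1}\rangle=0,
\end{equation}
where $K^*=\{v:\langle y,v\rangle\ge0\text{ for all }y\in K\}$. Ling, He and Qi
\cite{LHQ15} introduced this problem. Their leading result,
\cite[Theorem 2.1]{LHQ15}, says that \eqref{TGEiCP} is solvable whenever $K$ has
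a compact convex basis on which $\B x^m$ does not vanish. Later work, such as
the algorithm of Fan, Nie and Zhou \cite{FNZ16}, relies on it.

The proof in \cite{LHQ15} applies the Ky Fan inequality, and it is noted there
that the result also falls under a general theorem in \cite{LS01}. The shortest
route known to us applies Brouwer's theorem to a projection map, as one does for
variational inequalities \cite{FP03,GLPT26}. In each case the cited theorem
carries the whole difficulty.

The contribution of this paper is a complete proof that needs none of these
theorems. It rests on the rank--nullity theorem, compactness, and the fact that
a real polynomial of odd degree has a real root. Several of its ingredients are
known. The statement of Lemma~\ref{Odd} is a special case of the real B\'ezout
theorem for forms of odd degree, proved algebraically by Behrend \cite{B40} and
Lang \cite{L53}. The derivation of the Borsuk--Ulam theorem from that result
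\cite{AP82,S17} is the closest earlier work in spirit. We prove the special case
directly, by combining the standard multiplication operators on a quotient
algebra \cite[Chapter 2]{CLO05} with Derksen's kernel-and-image argument
\cite{D03}. The statement of Lemma~\ref{Orthant} is a polynomial form of the
Gale--Nikaid\^o--Debreu lemma; see \cite{GLPT26}. What we have not seen
elsewhere is the system \eqref{Penalty}, which leads from the first lemma
straight to the second.

The paper is organized as follows. Section~\ref{SecPoly} proves the two lemmas,
and Section~\ref{SecExist} deduces the existence theorem. These two sections
contain the entire proof. Section~\ref{SecComp} compares it with the fixed point
proofs, and Section~\ref{SecCon} concludes.

\medskip
\noindent\textbf{Notation.} Inequalities between vectors are componentwise. We
write $e_i$ for the $i$-th coordinate vector, $e$ for the vector of ones, and
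$\Delta=\{x\in\R^n:x\ge0,\ \langle e,x\rangle=1\}$. For a tuple
$z=(z_1,\ldots,z_p)$ and $\alpha\in\mathbb N^p$, where
$\mathbb N=\{0,1,\ldots\}$, put $z^\alpha=z_1^{\alpha_1}\cdots z_p^{\alpha_p}$.
The degree of a polynomial is its total degree.

\section{Real solutions of polynomial systems}\label{SecPoly}

In this section, we solve a system of equations and then a system of
inequalities.

\begin{lemma}\label{Odd}
Let $N$ be a positive odd integer, and let
$h_1,\ldots,h_p\in\R[z_1,\ldots,z_p]$ have degree less than $N$. Then the system
$z_i^N=h_i(z)$, $i=1,\ldots,p$, has a solution in $\R^p$.
\end{lemma}

\begin{proof}
Put $f_i=z_i^N-h_i$. Write each $\alpha\in\mathbb N^p$ as $\alpha=Nq+r$ with
$q,r\in\mathbb N^p$ and all $r_i<N$, and set
\[
u_\alpha=f^qz^r=z^\alpha+\text{terms of lower degree}.
\]
By triangularity, the $u_\alpha$ form a basis of $\R[z]$. Since
$f_iu_\alpha=u_{\alpha+Ne_i}$, the ideal $I=(f_1,\ldots,f_p)$ is the span of
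those $u_\alpha$ for which some $\alpha_i\ge N$. Hence $V=\R[z]/I$ has the odd
dimension $N^p$.

Let $T_i$ be multiplication by $z_i$ on $V$. These operators commute, and
$f_j(T_1,\ldots,T_p)=0$ for all $j$. Among the odd-dimensional subspaces of $V$
invariant under all the $T_i$, choose $W$ of least dimension. As $\dim W$ is
odd, $T_i|_W$ has a real eigenvalue $c_i$. The kernel and the image of
$(T_i-c_i)|_W$ are invariant under all the operators. The image is a proper
subspace of $W$, so its dimension is even. The kernel therefore has odd
dimension, so it equals $W$. Thus each $T_i$ acts on $W\neq\{0\}$ as the scalar
$c_i$, and $f_j(c_1,\ldots,c_p)=0$ for all $j$.
\end{proof}

For large odd $N$, the curve $b=(1-a)^N$ runs down the positive $b$-axis and
then along the $a$-axis until $a$ is near $2$. It thus imitates the relation
$0\le a\perp b\ge0$, which suggests the next proof.

\begin{lemma}\label{Orthant}
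Let $g:\R^p\to\R^p$ be a polynomial map with $g(0)=0$ and
$\langle t,g(t)\rangle=0$ for all $t\in\R^p$. Then $g(\bar t)\ge0$ for some
nonzero $\bar t\ge0$.
\end{lemma}

\begin{proof}
Let $N$ be odd and larger than $p$ and all $\deg g_i$. By Lemma~\ref{Odd} with
$z=e-t$, there is $t=t^{(N)}\in\R^p$ such that
\begin{equation}\label{Penalty}
g_i(t)=(1-t_i)^N,\qquad i=1,\ldots,p.
\end{equation}
In particular,
\begin{equation}\label{Alt}
\text{if one of the numbers $t_i$, $g_i(t)$ is at most $0$, then the other is at
least $1$.}
\end{equation}

We have $s(1-s)^N\le1/N$ for every real $s$. Indeed, the left side is negative
outside $[0,1]$, and on $[0,1]$ we have
$Ns(1-s)^N\le s\sum_{k=0}^{N-1}(1-s)^k=1-(1-s)^N\le1$. So the $p$ products
$t_ig_i(t)$ are at most $1/N$. Since their sum is zero, each is at least $-p/N$.
It follows that
\begin{equation}\label{Bounds}
-\frac pN\le t_i\le2,\qquad g_i(t)\ge-\frac pN,\qquad \|t\|+\|g(t)\|\ge1 .
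\end{equation}
For the two bounds by $-p/N$, note that by \eqref{Alt} a negative factor of
$t_ig_i(t)$ is no smaller than the product. The upper bound holds because
$t_i>2$ would give $t_ig_i(t)<-2$. The last inequality follows from \eqref{Alt},
because some product is at most $0$.

By \eqref{Bounds}, the points $t^{(N)}$ have a cluster point $\bar t$ as
$N\to\infty$, and it satisfies $\bar t\ge0$, $g(\bar t)\ge0$ and
$\|\bar t\|+\|g(\bar t)\|\ge1$. Since $g(0)=0$, we have $\bar t\neq0$.
\end{proof}

\section{Existence of cone eigenpairs for TGEiCP}\label{SecExist}

In this section, $S\subset\R^n\setminus\{0\}$ is a nonempty compact convex set
and $K=\{\tau x:\tau\ge0,\ x\in S\}$. Every cone with a compact convex basis has
this form. The tensors $\A$ and $\B$ are arbitrary, apart from the hypothesis
made in \cite{LHQ15}.

\begin{assumption}\label{Ass}
The form $\B x^m$ has no zero on $S$.
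\end{assumption}

\begin{theorem}[{\cite[Theorem 2.1]{LHQ15}}]\label{Main}
Under Assumption~\ref{Ass}, problem \eqref{TGEiCP} has a solution
$(\bar\lambda,\bar x)$ with $\bar x\in S$.
\end{theorem}

\begin{proof}
The homogeneous polynomial map
\[
w(x)=(\B x^m)\left[(\A x^m)\,\B x^{m-1}-(\B x^m)\,\A x^{m-1}\right]
\]
satisfies $w(0)=0$ and $\langle x,w(x)\rangle=0$ on $\R^n$. It suffices to find
$\bar x\in S$ with $w(\bar x)\in K^*$. For then, with
$\bar\lambda=\A\bar x^m/\B\bar x^m$, the vector
\[
\bar\lambda\B\bar x^{m-1}-\A\bar x^{m-1}=w(\bar x)/(\B\bar x^m)^2
\]
lies in $K^*$ and is orthogonal to $\bar x$.

Suppose there is no such point. Then the open sets
$U_y=\{x:\langle y,w(x)\rangle<0\}$, $y\in S$, cover $S$. Choose a finite
subcover $U_{y_1},\ldots,U_{y_p}$, and let $Y$ be the matrix with columns
$y_1,\ldots,y_p$. The polynomial map $g(t)=Y^\top w(Yt)$ satisfies $g(0)=0$ and
$\langle t,g(t)\rangle=\langle Yt,w(Yt)\rangle=0$. Lemma~\ref{Orthant} gives a
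nonzero $\bar t\ge0$ with $g(\bar t)\ge0$, and by homogeneity we may assume
$\sum_i\bar t_i=1$. The point $Y\bar t$ lies in $S$ by convexity. But it lies in
no $U_{y_i}$, since $\langle y_i,w(Y\bar t)\rangle=g_i(\bar t)\ge0$. This
contradiction proves the theorem.
\end{proof}

The choice $S=\Delta$ gives the Pareto case, \cite[Corollary 2.1]{LHQ15}.

\begin{corollary}\label{Pareto}
If $\B x^m>0$ for all nonzero $x\ge0$, then \eqref{TGEiCP} with $K=\R^n_+$ has a
solution with $x\in\Delta$.
\end{corollary}

A separate result, \cite[Theorem 4.1]{LHQ15}, bounds the number of eigenvalues
for $K=\R^n_+$ by $nm^{n-1}$, assuming that $\A x^{m-1}$ and $\B x^{m-1}$ have
no common zero in $\mathbb C^n\setminus\{0\}$. We do not reprove that bound. The
following example shows that it needs a stronger hypothesis, such as the one in
\cite[Theorem 3.3]{FNZ16}.

\begin{example}
Let $m=n=2$, $\A x=x_1e$ and $\B x=(x_1+x_2)e$. The only common zero is $x=0$,
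and Assumption~\ref{Ass} holds on $\Delta$. Yet every $\lambda\in[0,1]$ solves
\eqref{TGEiCP} for $K=\R^2_+$, with $x=(\lambda,1-\lambda)^\top$.
\end{example}

\section{Comparison with the fixed point proofs}\label{SecComp}

In this section, we explain in what sense the above proof is simpler. If
Brouwer's theorem is granted, Theorem~\ref{Main} takes only a few lines: with
$\Pi_S$ the projection onto $S$, a fixed point $\bar x$ of
$x\mapsto\Pi_S(x-w(x))$ satisfies $w(\bar x)\in K^*$. However, the reverse
deduction is nearly as short, so this only moves the difficulty into the
citation.

\begin{proposition}\label{Brouwer}
Corollary~\ref{Pareto} implies that every continuous map $F:\Delta\to\Delta$ has
a fixed point.
\end{proposition}

\begin{proof}
For $d\ge1$, define two tensors of order $d+1$ by
\[
a_{ij_1\cdots j_d}=F_i\Big(\frac{e_{j_1}+\cdots+e_{j_d}}{d}\Big),\qquad
b_{ij_1\cdots j_d}=\delta_{ij_1}.
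\]
For $x\in\Delta$ we have $\B x^d=x$ and $\B x^{d+1}=\|x\|^2>0$. Also
$\A x^d=\mathbb E F(\xi)\in\Delta$, where $\xi$ is the average of $d$
independent vectors, each equal to $e_j$ with probability $x_j$. This is the
Bernstein polynomial of $F$. It tends to $F$ uniformly on $\Delta$, because $F$
is uniformly continuous and $\mathbb E\|\xi-x\|^2\le1/d$.

Corollary~\ref{Pareto} gives $\lambda$ and $x=x^{(d)}\in\Delta$ such that
$v=\lambda x-\A x^d\ge0$ and $v_i=0$ whenever $x_i>0$. If $x_i=0$, then
$v_i=-(\A x^d)_i\le0$. Hence $v=0$, and summing the coordinates gives
$\lambda=1$. So $\A x^d=x$, and any cluster point of the $x^{(d)}$ is fixed by
$F$.
\end{proof}

The proofs of Theorem~\ref{Main} should therefore be compared with their
topological input included. The elementary routes known to us are of three
kinds.
\begin{itemize}
\item[(1)] The combinatorial route constructs arbitrarily fine triangulations of
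a simplex, establishes their incidence properties, proves Sperner's lemma by
induction on the dimension, and passes to a limit. One then transfers the result
to $S$, through Brouwer's theorem, the Ky Fan inequality or the
Gale--Nikaid\^o--Debreu lemma \cite{LLPS22}.
\item[(2)] The analytic route \cite{M78,R80,Lax99} reduces to a ball,
approximates by smooth maps, and constructs a retraction or a tangent field. It
then integrates a Jacobian, using the change of variables formula or the
divergence identity for cofactors.
\item[(3)] The algebraic route \cite{AP82,S17} proves the real B\'ezout theorem
for general forms of odd degree, obtains the Borsuk--Ulam theorem by polynomial
approximation, and then passes through Brouwer's theorem and the projection map.
\end{itemize}
The present proof keeps a parity count and two routine uses of compactness, as
in (1). All the remaining machinery is replaced by a triangular basis, the
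rank--nullity theorem and the inequality $s(1-s)^N\le1/N$. Two facts make this
possible. The data are already polynomial, so no approximation theorem is
needed. Moreover, the leading terms in \eqref{Penalty} are pure powers, so the
dimension $N^p$ can be read off without any genericity argument or theory of
multiplicities.

\section{Conclusions}\label{SecCon}

This paper proves the existence theorem of Ling, He and Qi for TGEiCP under its
original hypotheses, using only linear algebra and compactness. The main step is
to approximate complementarity by equations whose quotient algebra has odd
dimension. Through Proposition~\ref{Brouwer}, the argument also proves Brouwer's
theorem. Since the operators involved have size $N^p$, it is an existence proof
and is not proposed as a numerical method.

\end{document}
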